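# Coding Across Heterogeneous Cache Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much expected traffic is saved by coding across users whose cache sizes are far apart, when requests are independent. With user-dependent popularities the gain can be proportional to the number of cache sizes, and it can be out of reach of every uncoded placement. If the contents have equal size and all users rank them alike, the gain is at most 72. For arbitrary popularities and content sizes, we determine the best traffic under uncoded placement within a constant factor. We also show that uncoded placement, given any fixed relative increase of the caches, comes within a constant factor of the original optimum.

## I. Introduction

Coded caching fills user caches in advance so that one transmission can later serve several different requests [2], [3]. Wang, Li, Tian and Liu [1] extended the decentralized scheme to unequal caches by padding short segments with zeros. They observed that the padding wastes more as the cache sizes spread. Their scheme then approaches *grouping coded delivery* (GCD), which groups users by cache size and serves each group alone. They attributed the lost coding opportunities to the network itself.

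This paper asks whether that holds for all codes and all popularities: **how much is lost by never coding across different cache sizes?** With $J$ groups, the loss factor lies between 1 and $J$. Three questions arise. First, can it grow with $J$ when the sizes are arbitrarily far apart? Second, can the gain always be collected by caching uncoded bits, as in [1]? Third, when is the loss bounded by a constant?

We answer the first two with one family of systems, which has user-dependent popularities and $J$ widely separated cache sizes. Its optimal traffic equals that of the smallest caches alone, so all other users are served for free. GCD needs at least $(J+1)/2$ times as much. As the separation grows, so does every uncoded placement, whatever its delivery code. Uncoded placement is therefore not order optimal: it can lose a factor $\Omega(\log N)$ with $N$ contents.

For the third question, take contents of equal size and group the caches by powers of two. If all users rank the contents alike, an explicit GCD scheme is within a factor 72 of the optimum, although the request probabilities may differ between users. Without a common ranking, a constant factor still holds once the caches are enlarged by any fixed fraction.

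Finally, let content sizes, cache sizes and user-dependent popularities all be arbitrary. A linear program of polynomial size then gives a scheme within a factor 784 of the best uncoded placement. With caches enlarged by $1+\delta$, where $0<\delta\le1$, it is within $696/\delta^2$ of the best unrestricted code for the original caches.

Section II gives the model, and Section III reviews earlier work and a small example. Section IV proves the unbounded gain, and Section V proves the constant-factor results. Section VI evaluates the gain, and Section VII lists open problems.

## II. Model and Problem Statement

### A. Service Model

A server holds independent, uniformly random contents $W_1,\dots,W_N$, where $W_i$ has $\sigma_iF$ bits. We take $\sigma_i=1$, except that Lemmas 1–4 and Section V-C allow arbitrary sizes. The server reaches $K$ users over a shared error-free link.

In the placement phase, user $k$ stores a function $Z_k$ of the library of at most $M_kF$ bits. The placement may depend on the cache set $\mathcal M=(M_1,\dots,M_K)$ and on the popularities.

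In the delivery phase, the users make independent requests with $\Pr(d_k=i)=p_{k,i}$. The server announces the request vector $d$ and sends a signal $X_d$ of $R_dF$ bits. Each user must decode its content with error probability tending to zero as $F\to\infty$.

Lengths and entropies are measured in units of $F$, and terms that vanish as $F\to\infty$ are omitted. Random placements are covered by conditioning on their seeds. We write $W_{<i}=(W_1,\dots,W_{i-1})$ and $Z_T=(Z_k)_{k\in T}$.

### B. Problem Statement

**Definition 1** (Optimal traffic). $R^*$ is the infimum of $\mathbb E R_d$ over all schemes. $R_u^*$ is the infimum over schemes with *uncoded placement*, in which each cache is a subset of the library bits and delivery is unrestricted. A scheme is *order optimal* if it is within an absolute constant factor of $R^*$.

**Definition 2** (Optimal GCD). Let $G_0=\{k:M_k<2\}$ and $G_j=\{k:2^j\le M_k<2^{j+1}\}$ for $j\ge1$. Put
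$$R_g^*=\sum_jR^*(G_j),$$
where $R^*(G_j)$ is the optimal traffic when only the users of $G_j$ are present.

With $J$ nonempty groups, $R^*\le R_g^*\le JR^*$.

**Definition 3** (Common ranking). The users have a common ranking if the contents can be labeled so that $p_{k,1}\ge\dots\ge p_{k,N}$ for every $k$.

## III. Preliminary and Motivation

### A. Related Works

One line of work treats nonuniform popularity with equal caches [4]–[6]. Zhang, Lin and Wang [5] obtain a constant gap for any popularity shared by all users. Hachem et al. [6] add lower bounds over popularity levels, whereas we add them over cache sizes. We borrow from [4], [5] the idea of keeping only a random part of the requests.

A second line optimizes schemes for unequal caches or contents [7]–[9], or cuts the contents into layers [10]. With user-dependent demands, the capacity is known for two users and two contents [11]. Brunero and Elia [12] show an unbounded gap between two kinds of uncoded placement. To our knowledge, none of these works gives a constant gap for general user-dependent popularities.

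A third line stores XORs of different contents [13], also with unequal caches [14]. For equal caches and uniform popularity, Yu et al. [15] show that this gains at most a factor 2.00884. We know of no published unbounded gain under independent requests.

We use two known tools. A *pool* consists of one piece from each of several contents.

**Lemma 1** (Decentralized delivery [3]). Suppose the pieces of a pool have length at most $\tau$, and let $0<q\le1$. Any number of users can each store an uncoded fraction $q$ of the pool so that traffic $\tau(1-q)/q$ gives each user the piece of its requested content.

*Proof.* With $s$ users, assign to each subset $T$ of them a segment forming a fraction $q^{|T|}(1-q)^{s-|T|}$ of each piece. The users in $T$ store it. For each nonempty $U$, send the zero-padded XOR, over $k\in U$, of segment $U\setminus\{k\}$ of the piece wanted by $k$. The total length is at most $\tau\sum_Uq^{|U|-1}(1-q)^{s-|U|+1}\le\tau(1-q)/q$. ∎

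**Lemma 2** (Chain bound [15], [16]). Fix $d$ and users $k_1,k_2,\dots$. Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be collections of caches and contents with $Z_{k_t}\in\mathcal F_t$ and $W_{d_{k_t}}\in\mathcal F_{t+1}$. Then
$$R_d\ge\sum_tH(W_{d_{k_t}}\mid\mathcal F_t).$$

*Proof.* Fano's inequality gives $H(X_d\mid\mathcal F_t)\ge H(W_{d_{k_t}}\mid\mathcal F_t)+H(X_d\mid\mathcal F_{t+1})$. Sum over $t$. ∎

For uncoded placement and distinct requests, the smallest choice of $\mathcal F_t$ *counts* every requested bit that is cached neither by its requester nor by an earlier listed user.

### B. Motivation

**Example 1** (A free user). Let $A=(A_0,A_1,A_2)$ and $B=(B_0,B_1,B_2)$. User 1 always requests $A$ and stores $A_1,A_2$. User 2 always requests $B$ and stores $B_1,B_2$. These two alone need traffic $2/3$.

User 3 may request either content and stores $A_0$, $B_0$ and $A_2\oplus B_1$. If it requests $A$, the server sends $A_0\oplus A_1$ and $B_0\oplus B_1$. User 3 learns $A_1$ and $B_1$, and hence $A_2$. If it requests $B$, the server sends $A_0\oplus A_2$ and $B_0\oplus B_2$. In both cases the traffic is still $2/3$.

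User 2 could not have canceled a segment of $A$. The stored XOR lets user 3 receive a segment of $B$ in its place. We now repeat this at many cache sizes at once.

## IV. Fundamental Bound and Implementation Scheme

Fix integers $m\ge4$ and $J\ge2$. The *tree system* has one user at each node of a complete $m$-ary tree with levels $0$ (the leaves) to $J-1$ (the root). It has one content at each leaf, so
$$N=m^{J-1},\qquad K=1+m+\dots+m^{J-1}.$$
A user $v$ at level $j$ requests uniformly from the set $A_v$ of the $n_v=m^j$ contents in its subtree. We call $v$ an *owner* of these contents and of their bits. Each content has one owner per level. Put
$$R_0=\sum_v\Big(1-\frac{M_v}{n_v}\Big).$$
When all $M_v\le n_v$, this is the traffic of local caching followed by unicast.

### A. Information-Theoretical Lower Bound

**Theorem 1** (Separate service and uncoded placement). In the tree system with any cache sizes, serving the levels separately needs traffic at least $R_0$. Moreover,
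$$R_u^*\ge\Big(1-\frac2m\Big)R_0 .$$

*Proof.* The sets $A_v$ at level $j$ partition the library. Draw a request vector for this level and shift it cyclically inside every $A_v$. This gives $m^j$ vectors, each with the correct distribution. Their signals and the caches of the level determine the library. The expected traffic $R$ of the level therefore satisfies $m^jR\ge\sum_{v\text{ at level }j}(n_v-M_v)$. Summing over the levels proves the first claim.

Now fix an uncoded placement. Let $B$ be the set of bits that some owner lacks. For $b\in B$, let $v(b)$ be the lowest such owner and $\ell(b)$ its level. Suppose user $v$ caches $y_vF$ bits that it does not own, and put $Y=\sum_vy_v/n_v$. Then $v$ lacks at least $(n_v-M_v+y_v)F$ bits that it owns. Dividing by $n_v$ and summing,
$$(R_0+Y)F\le\sum_{b\in B}\sum_{j\ge\ell(b)}m^{-j}\le\frac m{m-1}\sum_{b\in B}m^{-\ell(b)}.\tag{1}$$

Order the users by increasing level, and uniformly at random within each level. *Keep* user $v$ if no proper ancestor requests a content of $A_v$. Kept users have distinct requests, and we apply Lemma 2 to them. A bit $b\in B$ is counted whenever three independent events occur:

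1. User $v(b)$ requests the content of $b$. This has probability $m^{-\ell(b)}$.
2. User $v(b)$ is kept. This has probability at least $1-\sum_{a\ge1}m^{-a}=\frac{m-2}{m-1}$.
3. No non-owner that caches $b$ precedes $v(b)$.

Indeed, the owners that precede $v(b)$ are its descendants, and the first event prevents them from being kept.

A non-owner $w$ precedes $v(b)$ with probability $1$, $1/2$ or $0$ when its level is lower, equal or higher. In each case this probability times $m^{-\ell(b)}$ is at most $1/(2n_w)$. The union bound and (1) give
$$\mathbb ER_d\ge\frac{m-2}{m-1}\Big[\frac{m-1}m(R_0+Y)-\frac Y2\Big]\ge\Big(1-\frac2m\Big)R_0.\qquad∎$$

### B. Coded Caching Scheme

Choose the cache sizes
$$M_v=n_v-\frac{n_v(n_v+1)}{2K}.\tag{2}$$
Cut content $i$ into $K$ equal segments $W_i^{v,h}$, one for each owner $v$ of $i$ and each $h\in A_v$.

**Algorithm 1** (Coded placement on the tree).

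- *Placement phase.* User $v$ stores every segment $W_i^{w,h}$ with $i\in A_v$ and $w\ne v$. For each unordered pair of distinct $i,h\in A_v$, it also stores $W_i^{v,h}\oplus W_h^{v,i}$.
- *Delivery phase.* For every content $i$, the server sends
$$X^{(i)}=\bigoplus_{v:\,i\in A_v}W_i^{v,d_v}.$$

The indexing by pairs resembles the complete-graph layout of repair-by-transfer storage codes [17].

**Theorem 2** (Exact optimum). In the tree system with cache sizes (2), Algorithm 1 is optimal and $R^*=N/K$.

*Proof.* User $v$ replaces $n_v^2$ segments by $\binom{n_v}2$ XORs, so its cache has size (2). Suppose it requests $h$. For each $i\in A_v$, it cancels the other owners' terms from $X^{(i)}$ and obtains $W_i^{v,h}$. For $i\ne h$, the stored XOR then yields $W_h^{v,i}$. It thus recovers all of $W_h$. The traffic is $N/K$.

Conversely, the $N$ leaf users always request the whole library, and their caches total $N(1-1/K)$. Hence $R^*\ge N/K$. ∎

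### C. Order Optimality Analysis

**Theorem 3** (Unbounded gain across cache sizes). In the tree system with cache sizes (2), consecutive cache sizes differ by a factor greater than $m/2$, and
$$\frac{R_g^*}{R^*}=\frac{J+K/N}2\ge\frac{J+1}2,\qquad \frac{R_u^*}{R^*}\ge\Big(1-\frac2m\Big)\frac{J+K/N}2.$$
In particular, $m=4$ gives $R_u^*\ge\frac14(2+\log_4N)R^*$.

*Proof.* Since $n_v+1\le K$, we have $n_v/2\le M_v<n_v$. This gives the separation and shows that the nonempty groups are exactly the levels. By Theorem 1, $R_g^*=R_0$. By (2),
$$R_0=\sum_{j<J}\frac N{m^j}\cdot\frac{m^j+1}{2K}=\frac NK\cdot\frac{J+K/N}2.$$
Theorems 1 and 2 complete the proof. ∎

For large $m$, uncoded placement gains almost nothing over unicast, in line with the picture in [1]. Coded placement gains more than half of the largest factor, $J$, that is possible over GCD.

## V. Theoretical Analysis

The tree system has two special features. Its users rank the contents differently, and most caches nearly hold everything their users request. We show that a common ranking, or a little spare memory, bounds the gain.

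### A. Lower Bounds That Add over Groups

Given numbers $0\le s_{k,i}\le p_{k,i}$, *mark* user $k$ with probability $s_{k,i}/p_{k,i}$ when it requests $i$. Put $t_k=d_k$ if $k$ is marked and $t_k=\infty$ otherwise. The $t_k$ are independent, with $\Pr(t_k=i)=s_{k,i}$. Entropies below are computed for fixed marks and then averaged.

**Lemma 3** (A cache is spent once). For increasing collections $\mathcal F_i$ of caches and any $n\ge0$,
$$\sum_{i>n}I(W_i;Z_k\mid\mathcal F_i,W_{<i})\le H(Z_k\mid W_{\le n}).$$

*Proof.* Term $i$ is at most $H(Z_k\mid\mathcal F_i,W_{<i})-H(Z_k\mid\mathcal F_{i+1},W_{\le i})$, and these differences telescope. ∎

**Lemma 4** (Marking bound). Let $S_i=\sum_ks_{k,i}$. For any content sizes and any labeling of the contents,
$$R^*\ge\sum_i\sigma_iS_i\Big(1-\frac{S_i}2\Big)-\sum_kM_k\Big[\max_is_{k,i}+\max_i\Big(S_i\sum_{h<i}s_{k,h}\Big)\Big].$$

*Proof.* Let $T_i=\{k:t_k<i\}$. Apply Lemma 2 to one marked user per marked content, in content order. A user $k$ marked at $i$ contributes
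$$H(W_i\mid Z_k,Z_{T_i},W_{<i})=\sigma_i-I(W_i;Z_k\mid Z_{T_i},W_{<i})-I(W_i;Z_{T_i}\mid W_{<i}).$$
Summing over all marked users instead overcounts by at most $\sigma_i$ for each pair marked at $i$. The expected overcount is at most $\sum_i\sigma_iS_i^2/2$.

The left side does not depend on $t_k$, so its unconditional expectation enters with weight $s_{k,i}$. By Lemma 3, the first information term costs at most $M_k\max_is_{k,i}$ for user $k$. The second has total weight $S_i$ and equals
$$\sum_k\mathbf 1\{t_k<i\}\,I(W_i;Z_k\mid Z_{T_i\cap[1,k)},W_{<i}).$$
In each summand the two factors are independent, and the first has mean $\sum_{h<i}s_{k,h}$. By Lemma 3 the second sums over $i$ to at most $M_k$. ∎

**Lemma 5** (Sparse requests). Let all $\sigma_i=1$. Suppose $0\le r_{k,i}\le\min(p_{k,i},\nu_k)$ and $\sum_{k\in G_j}r_{k,i}\le2^{-j}$ for all $i,j$. For any integer $\beta\ge1$ and $0<\epsilon\le1$,
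$$R^*\ge\epsilon\sum_k\Big[\big(1-2^{-\beta}-\tfrac52\beta\epsilon\big)\sum_ir_{k,i}-M_k\nu_k\Big].$$

*Proof.* Label the contents so that $Q_i=\sum_kr_{k,i}$ is nonincreasing. Put $s_{k,i}=\epsilon r_{k,i}$ if $\epsilon Q_i(M_k+\frac12)\le1$, and $s_{k,i}=0$ otherwise. Since $S_i\le\epsilon Q_h$ for $h\le i$, Lemma 4 gives
$$R^*\ge\epsilon\sum_{k,i}r_{k,i}\Big[1-\min\big\{1,\epsilon Q_i(M_k+\tfrac12)\big\}\Big]-\epsilon\sum_kM_k\nu_k.$$

Fix $i$ with $Q_i>0$, and put $z_j=\frac52\epsilon Q_i2^j$ and $\theta=2^{-\beta}$. Since $M_k+\frac12\le\frac52\cdot2^j$ on $G_j$,
$$\sum_kr_{k,i}\min\big\{1,\epsilon Q_i(M_k+\tfrac12)\big\}\le\theta Q_i+\tfrac52\epsilon Q_i\sum_{j\in\mathbb Z}\frac{(\min(1,z_j)-\theta)^+}{z_j}.$$
Let $z\in(\theta,2\theta]$ be the first $z_j$ above $\theta$. The last sum is
$$\sum_{a=0}^{\beta-1}\Big(1-\frac\theta{2^az}\Big)+\sum_{a\ge\beta}\frac{1-\theta}{2^az}=\beta.\qquad∎$$

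Lemma 5 is weak when a cache nearly holds what its user requests. The next bound covers that case. Put $n_k=2^{j+2}$ for $k\in G_j$, and append contents that nobody requests if some $n_k$ exceeds $N$.

**Lemma 6** (Requests near the cache size). Let all $\sigma_i=1$. If $0\le r_{k,i}\le\min(p_{k,i},a_k)$ and $\sum_{k\in G_j}a_k\le2^{-j}$ for all $j$, then
$$32R^*\ge\sum_k\Big(\sum_{i\le n_k}r_{k,i}-M_ka_k\Big).$$

*Proof.* Put $s_{k,i}=r_{k,i}/16$ for $i\le n_k$, and zero otherwise. Call a user marked at $i$ *clear* if no other user $k'$ has $t_{k'}\le i\le n_{k'}$. Given its mark, a user fails to be clear with probability at most
$$\frac i{16}\sum_{j:\,2^{j+2}\ge i}2^{-j}\le\frac12.$$

Let $T_i$ now be the set of marked users $k'$ with $n_{k'}<i$. Clear users have distinct marks. Each belongs to $T_i$ at the mark $i$ of any later clear user. Lemma 2 therefore applies to them in content order, with terms
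$$H(W_i\mid Z_k,Z_{T_i},W_{<i})=e_{k,i}-I(W_i;Z_{T_i}\mid Z_k,W_{<i}),$$
where $e_{k,i}=H(W_i\mid Z_k,W_{<i})\in[0,1]$.

Put $y_k=H(Z_k\mid W_{\le n_k})$. The information terms of user $k$ do not depend on $t_k$. By the chain rule and Lemma 3, their sum over $i\le n_k$ is at most the sum of $y_{k'}$ over marked $k'$ with $n_{k'}<n_k$. User $k'$ is marked with probability at most $a_{k'}n_{k'}/16$, and $\sum_{k:\,n_k>n_{k'}}a_k\le4/n_{k'}$. Hence
$$\mathbb ER_d\ge\frac1{32}\sum_k\sum_{i\le n_k}r_{k,i}e_{k,i}-\frac1{64}\sum_ka_ky_k.$$

Finally, $\sum_{i\le n_k}(1-e_{k,i})=I(W_{\le n_k};Z_k)\le M_k-y_k$. It follows that
$$\sum_{i\le n_k}r_{k,i}e_{k,i}\ge\sum_{i\le n_k}r_{k,i}-M_ka_k+a_ky_k.$$
The net coefficient of each $y_k$ is nonnegative, which proves the lemma. ∎

### B. Order Optimality of Grouping

Assume a common ranking. Lay the library on a line, with content $i$ occupying $[i-1,i)$. Put $p_k(x)=p_{k,i}$ on that interval, and $p_k(x)=0$ for $x\ge N$. Define
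$$P_j(x)=\sum_{k\in G_j}p_k(M_k+x),\qquad\Psi=\sum_j\int_0^\infty\min\{2^{-j},P_j(x)\}\,dx.$$
Let $D_j$ be the least $x\ge0$ with $P_j(x)\le2^{-j}$. Put $B_0=0$ and $B_j=2^j$ for $j\ge1$.

**Algorithm 2** (GCD for group $G_j$). The pool is the interval $[0,B_j+D_j)$.

- *Placement phase.* User $k$ stores all of $[B_j+D_j,M_k+D_j)$. If $j\ge1$, it also stores a fraction $B_j/(B_j+D_j)$ of the pool.
- *Delivery phase.* The server delivers the pool by Lemma 1, or broadcasts it if $j=0$. It unicasts the part of user $k$'s request that lies beyond $M_k+D_j$.

**Theorem 4** (GCD under a common ranking). For contents of unit size, a common ranking and any cache set, Algorithm 2 has traffic at most $\Psi$, and
$$R^*\le R_g^*\le\Psi\le72R^*.$$

*Proof.* Each user stores at most $M_k$. Group $j$ costs at most $2^{-j}D_j+\int_{D_j}^\infty P_j$, which is its term in $\Psi$.

For the last inequality, define $a_k$ for $k\in G_j$ as follows. If $D_j=0$, let $a_k=p_k(M_k)$. Otherwise, choose $a_k$ between the value and the left limit of $p_k$ at $M_k+D_j$ so that $\sum_{k\in G_j}a_k=2^{-j}$. The definition of $D_j$ makes this possible.

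The function $\min(p_k,a_k)$ equals $a_k$ before $M_k+D_j$ and equals $p_k$ from there on. With $r_{k,i}=\min(p_{k,i},a_k)$, this gives
$$\Psi=\sum_k\Big(\sum_{i\le n_k}r_{k,i}-M_ka_k\Big)+\sum_k\sum_{i>n_k}r_{k,i}.$$
Lemma 6 bounds the first sum by $32R^*$.

For the second, put $\nu_k=r_{k,n_k}$ and apply Lemma 5 to $\min(r_{k,i},\nu_k)$ with $\beta=2$ and $\epsilon=1/20$. Since $r_{k,i}$ is nonincreasing in $i$,
$$40R^*\ge\sum_k\Big[(n_k-2M_k)\nu_k+\sum_{i>n_k}r_{k,i}\Big].$$
As $n_k>2M_k$, the second sum is at most $40R^*$. ∎

**Theorem 5** (GCD with spare memory). Take contents of unit size, arbitrary popularities and $0<\delta\le1$. Put $\beta=\lceil\log_2(2+2/\delta)\rceil$. With uncoded caches of sizes $(1+2\delta)M_k$, the groups of $\mathcal M$ can be served separately with total traffic at most
$$\frac{5\beta(1+\delta)^2}{\delta^2}\,R^*(\mathcal M).$$

*Proof.* Let $\Gamma_j$ be the minimum of $2^{-j}\sum_iz_i+\sum_{k\in G_j}\sum_ip_{k,i}u_{k,i}$ over nonnegative variables satisfying
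$$z_i+c_{k,i}+u_{k,i}\ge1,\qquad\sum_ic_{k,i}\le(1+\delta)M_k\qquad(k\in G_j).$$
We may assume $z_i\le1$. Put the first $z_i$ of content $i$ in a pool. User $k$ stores the next $c_{k,i}$, and the remainder is unicast on request.

For $j\ge1$, each user spends up to $\delta2^j\le\delta M_k$ on the pool. By Lemma 1 the pool then costs at most $\sum_iz_i/(\delta2^j)$. For $j=0$ it is broadcast. The total traffic is at most $\sum_j\Gamma_j/\delta$.

By linear programming duality,
$$\sum_j\Gamma_j=\sum_k\Big[\sum_ir_{k,i}-(1+\delta)M_k\nu_k\Big]$$
for some $r,\nu$ satisfying the hypotheses of Lemma 5. Take $\epsilon=\delta/(5\beta(1+\delta))$. Then $1-2^{-\beta}-\frac52\beta\epsilon\ge1/(1+\delta)$, so $R^*\ge\frac\epsilon{1+\delta}\sum_j\Gamma_j$. ∎

### C. Uncoded Placement under Full Heterogeneity

Now let the content sizes be arbitrary too, and let $\ell$ range from $0$ to $L=\lceil\log_2(2N)\rceil$. Define $\Lambda(\mathcal M)$ as the minimum of
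$$\sum_{k,i}p_{k,i}u_{k,i}+\sum_{i,\ell}2^{-\ell}z_{i,\ell}$$
over nonnegative variables satisfying, for all $k,i,\ell$,
$$u_{k,i}+c_{k,i}+z_{i,\ell}+w_{k,\ell}\ge\sigma_i,\qquad\sum_ic_{k,i}+\sum_\ell2^\ell w_{k,\ell}\le M_k.$$
The dual has nonnegative variables $r_{k,i,\ell}$ and $\nu_k$. Writing $r_{k,i}=\sum_\ell r_{k,i,\ell}$, it maximizes $\sum_{k,i}\sigma_ir_{k,i}-\sum_kM_k\nu_k$ subject to
$$r_{k,i}\le\min(p_{k,i},\nu_k),\qquad\sum_kr_{k,i,\ell}\le2^{-\ell},\qquad\sum_ir_{k,i,\ell}\le2^\ell\nu_k.\tag{3}$$

**Theorem 6** (Traffic of the best uncoded placement). For independent requests with arbitrary popularities, content sizes and cache sizes,
$$\frac{\Lambda(\mathcal M)}{98}\le R_u^*(\mathcal M)\le8\Lambda(\mathcal M).$$
Moreover, $\Lambda((1+\delta)\mathcal M)\le87\delta^{-2}R^*(\mathcal M)$ for $0<\delta\le1$.

*Proof.* **The scheme.** Take an optimal primal solution and put $g_{k,i}=(\sigma_i-u_{k,i}-c_{k,i})^+$. Beyond position $g_{k,i}$ of content $i$, user $k$ stores up to $c_{k,i}$ and receives the rest, at most $u_{k,i}$, by unicast. Three further steps supply the initial parts.

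1. The server broadcasts the first $2z_{i,0}$ of each content.
2. User $k$ stores the first $2w_{k,L}$ of every content. This takes memory at most $2^Lw_{k,L}$.
3. For each $1\le\ell\le L$, cut the positions at all points $2z_{i,\ell}$ and $2w_{k,\ell-1}$. For a slice $[x,x+\tau)$, pool the $n$ contents with $2z_{i,\ell}>x$, skipping empty pools. Serve the users with $2w_{k,\ell-1}>x$ by Lemma 1, with $q=\min(1,2^{\ell-2}/n)$.

Summed over its slices, level $\ell$ of step 3 takes memory at most $2^{\ell-1}w_{k,\ell-1}$ and traffic at most $8\cdot2^{-\ell}\sum_iz_{i,\ell}$. The caches therefore suffice, and the traffic is at most $8\Lambda$.

For every $\ell$, either $2z_{i,\ell}\ge g_{k,i}$ or $2w_{k,\ell}\ge g_{k,i}$. Consider the least $\ell$ for which the first alternative holds. Step 1 supplies the initial part if $\ell=0$, step 3 does so if $\ell\ge1$, and step 2 does so if there is no such $\ell$.

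**The bound for uncoded placement.** Take an optimal dual solution, discard users with $\nu_k=0$, and put $\epsilon=1/28$. Mark user $k$ with the pair $(i,\ell)$ with probability $\epsilon r_{k,i,\ell}$, consistently with its request. Independently draw labels $\lambda_{k,i}$, equal to $\ell$ with probability $r_{k,i,\ell}/\nu_k$ and blank otherwise.

*Drop* a user $k$ marked $(i,\ell)$ if another user $k'$, marked $(i',\ell')$, satisfies one of these conditions:

- $i'=i$;
- $\ell'\ge\ell$ and $\lambda_{k,i'}\le(\ell+\ell')/2$;
- $\ell'\le\ell$ and $\lambda_{k',i}>(\ell+\ell')/2$.

A blank label satisfies neither inequality. Condition on the mark of $k$ and sum over $a=|\ell-\ell'|$. By (3), the three events have probabilities at most
$$2\epsilon,\qquad\sum_{a\ge0}2\epsilon\,2^{-\lceil a/2\rceil}=6\epsilon,\qquad\sum_{a\ge0}\epsilon\,2^{-\lfloor a/2\rfloor}=4\epsilon.$$
Apply Lemma 2 to the remaining marked users in order of increasing $\ell$. Their requests are distinct. If $k'$ precedes $k$, then $\lambda_{k',d_k}$ is blank, since otherwise one of the two would have been dropped.

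For a bit $b$ of content $i$, put
$$\mu_b=\sum_{k\text{ lacks }b}r_{k,i},\qquad\eta_b=\sum_{k\text{ caches }b}(\nu_k-r_{k,i}).$$
The cache constraints give $\sum_b(\mu_b-\eta_b)\ge\Lambda F$.

For $\mu_b>0$, consider the pairs $(k,\ell)$ such that $k$ lacks $b$ and $2^\ell\mu_b\le4$. By (3), their weights $r_{k,i,\ell}$ total between $\mu_b/2$ and $\mu_b$. Given such a mark, $b$ is counted unless $k$ is dropped, or some user $k'$ caching $b$ has a mark of level at most $\ell$ and a blank label $\lambda_{k',i}$. By (3), the latter event has probability at most $\epsilon2^{\ell+1}\eta_b\le8\epsilon\eta_b/\mu_b$. Hence
$$F\,\mathbb ER_d\ge\sum_b\Big[\frac\epsilon2(1-12\epsilon)\mu_b-8\epsilon^2\eta_b\Big]=\frac1{98}\sum_b(\mu_b-\eta_b)\ge\frac{\Lambda F}{98}.$$

**The bound for all codes.** Take an optimal dual solution for $(1+\delta)\mathcal M$. Label the contents so that $Q_i=\sum_kr_{k,i}\le2$ is nonincreasing. Put $\theta=\delta/8$, $\epsilon=\delta^2/64$ and
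$$s_{k,i}=\epsilon\sum_{\ell:\,2^{-\ell}\ge\theta Q_i}r_{k,i,\ell}.$$
By (3), $\epsilon(1-2\theta)Q_i\le S_i\le\epsilon Q_i$.

If $Q_i>0$, every level retained at a content $h<i$ has $2^\ell\le1/(\theta Q_i)$. Thus $\sum_{h<i}s_{k,h}\le2\epsilon\nu_k/(\theta Q_i)$. With $\gamma=(1-\delta/4)(1-\epsilon)$, Lemma 4 gives
$$R^*(\mathcal M)\ge\epsilon\Big[\gamma\sum_i\sigma_iQ_i-\Big(1+\frac\delta4\Big)\sum_kM_k\nu_k\Big].$$
We have $\gamma(1+\delta)\ge(1+\delta/2)(1-\epsilon)\ge1+\delta/4$, so the right side is at least $\epsilon\gamma\,\Lambda((1+\delta)\mathcal M)$. Finally, $\gamma\ge189/256>64/87$. ∎

The factors for spare memory cannot stay bounded as $\delta\to0$. For $\delta\le1/16$, take the tree system with $m=4$, $J=\lfloor\log_4(1/\delta)\rfloor$ and cache sizes (2). Then $\delta\le1/(2K)$, so enlarging the caches by $1+\delta$ leaves at least half of each term of $R_0$. Theorems 1 and 2 give
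$$R_u^*((1+\delta)\mathcal M)\ge\tfrac18\log_4(1/\delta)\,R^*(\mathcal M).$$

## VI. Numerical Results

The table evaluates Theorem 3 for $m=10$, with entries rounded down.

| $J$ | $N$ | $K$ | $R_g^*/R^*$ | Lower bound on $R_u^*/R^*$ |
|---|---|---|---|---|
| 2 | 10 | 11 | 1.55 | 1.24 |
| 4 | 1,000 | 1,111 | 2.55 | 2.04 |
| 6 | 100,000 | 111,111 | 3.55 | 2.84 |

With four cache sizes, the gain of coded placement already exceeds the ceiling of 2.00884 that holds for equal caches and uniform popularity [15].

## VII. Conclusion and Open Problems

For contents of equal size, the grouping effect observed in [1] holds against all codes when users share a ranking, or when the groups receive some spare memory. Without these conditions, coding across cache sizes can gain a factor proportional to the number of sizes, and the gain can require coded placement. The following problems remain open.

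- Is $\Theta(\log N)$ the largest possible gain of coded placement under independent requests? We prove only the lower bound.
- Can $R^*$ be determined within a constant factor for arbitrary popularities without spare memory? Theorem 3 shows that $\Lambda$ does not do so.
- For small $\delta$, the best factor with spare memory $\delta$ lies between the orders $\log(1/\delta)$ and $\delta^{-2}$. What is its true order?
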